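\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1.1in]{geometry}

\newenvironment{proof}{\noindent {\bf Proof }}{\hfill $\bullet$ \vspace{0.25cm}}

\def\one{{\bf 1}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\F{{\mathcal F}}
\def\LL{{\mathcal L}}
\def\II{{\mathcal I}}
\def\MM{{\mathcal M}}
\def\BB{{\mathcal B}}
\def\Av{{\mathcal A}}
\def\eps{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{\indent Proposition}
\newtheorem{lem}{\indent Lemma}
\newtheorem{cor}{\indent Corollary}
\newtheorem{ex}{\indent Example}

\begin{document}

\title{The critical number of synapses for uniqueness in an infinite system of identical high-threshold neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Yaginuma's infinite system of excitatory neurons without leakage, for identical neurons with one large firing threshold $K$. Each neuron receives external stimuli at rate one and, once at threshold, spikes after an exponential delay of mean $w$. Let $\sigma=\sqrt{K+w^2}$ be the standard deviation of the interspike interval of an isolated neuron. For fixed $\eps>0$, large $K$ and $w\ge\eps$, we prove that every network with in- and out-degrees at most $K^{-\eps}\sigma$ has a unique stationary distribution. It attracts every initial condition and is approximated exponentially well by finite subnetworks. Conversely, for large $K$, a directed regular tree of in-degree between $\sigma\log^9K$ and $K/10$ has several stationary distributions and a time-periodic law. For fixed rates, the smallest degree at which uniqueness can fail is therefore $K^{1/2+o(1)}$.
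\end{abstract}

\section{Introduction}

A neuron adds up the small impulses that it receives and emits a spike shortly after their sum has reached a threshold. The spike erases the accumulated potential and sends an impulse along each outgoing synapse. When the threshold is high, the neuron averages many random inputs and fires almost periodically. A network of such neurons is thus a family of noisy clocks that push one another. We ask how many synapses a neuron may have before the network becomes able to remember its initial state forever.

Galves and L\"ocherbach \cite{GL} introduced infinite systems of stochastic neurons with reset. Yaginuma \cite{Y} proposed a Markovian version in continuous time, with integer potentials and an external Poisson stimulus. She obtained a unique stationary process, and compared it with finite subsystems, when a clan of ancestors dies out. She points out that her condition is restrictive. For identical neurons with one threshold it fails as soon as there is a single synapse. Later criteria for related models \cite{HL,GM} also rest on a subcritical backward exploration. In the other direction, the phase transitions of \cite{FGGL,N} concern leaky systems without stimulus, in which the silent configuration is absorbing.

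Suppose that a spike needs $K$ units of potential and that each neuron has $D$ synapses. By analogy with Hawkes processes \cite{BM}, one might expect uniqueness whenever the gain $D/K$ is below one. If the inputs are treated as Poisson processes, as in \cite{BT}, one even finds a single self-consistent firing rate for every $D$. We show that uniqueness can fail much earlier. For large $K$, and a mean firing delay $w$ between $\eps$ and $K^{1-\eps}$, the critical degree equals the standard deviation $\sigma$ of the free interspike interval, up to a factor $K^{o(1)}$. Below this scale there is uniqueness on every graph, with no assumption on cycles or volume growth. Just above it a tree sustains a permanent rhythm, although its gain tends to zero and it has no inhibition, leakage or absorbing state.

The rhythm is carried by synchronous volleys passing from layer to layer. This is the mechanism of synfire chains \cite{A,DGA}. Synchrony in Poisson-driven all-to-all networks is studied in \cite{DP,NK}. Our task here is to control the volleys for all times and all depths, at nearly the smallest possible degree.

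The uniqueness proof is the main part of the paper. We bound the effect of one extra unit of potential, given just after a spike, by the effects of such units at other neurons. This scheme comes from Dobrushin \cite{Do} and from path coupling \cite{BD}, and the comparison of generators is that of Stein's method, see \cite{RR}. As in the abelian sandpile \cite{Dh}, the order of the inputs is almost irrelevant. It matters only for inputs arriving near the threshold, and we follow their consequences as in perturbation analysis \cite{Gl}. Two estimates then give the scale $\sigma$. The first says that each step of an avalanche has probability at most of order $1/\sigma$, on any graph. The second is a local time bound for the difference between the phases of two neurons.

Section \ref{definition} defines the model and states the results. Section \ref{coupling} describes the coupling. Section \ref{proof12} proves uniqueness and the finite approximation, and Section \ref{proof3} constructs the periodic law.

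\section{Definition and results}\label{definition}

The neurons form a countable directed graph $\II$, without loops or multiple edges. We write $i\to j$ if there is a synapse from $i$ to $j$. The \textit{degree} of the network is the supremum of all in-degrees and out-degrees, and it is assumed finite. Fix an integer $K$ and a number $w>0$, and put
\[
\lambda=1/w,\qquad M=K+w,\qquad \sigma=\sqrt{K+w^2}.
\]

Configurations are the elements $\xi$ of $\{0,1,\dots\}^{\II}$. The map $\pi_i^0$ adds one unit to $\xi(i)$. The map $\pi_i^K$ does nothing if $\xi(i)<K$. Otherwise $i$ \textit{spikes}: its potential is put to $0$, and each $j$ with $i\to j$ gains one unit. The generator is
\begin{equation}\label{gen}
\LL f(\xi)=\sum_{i\in\II}[f(\pi_i^0\xi)-f(\xi)]+\lambda\sum_{i\in\II}[f(\pi_i^K\xi)-f(\xi)].
\end{equation}
This is the model of \cite{Y} with $\lambda_i(0)=1$, $\lambda_i(K)=\lambda$ and all other rates zero. The choice $\lambda_i(0)=1$ only fixes the unit of time. The interspike interval of an isolated neuron has mean $M$ and variance $\sigma^2$.

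We construct $(\xi_t)$ from independent Poisson processes. Each neuron has its \textit{stimuli}, of rate $1$, and its \textit{clock}, which rings at rate $\lambda$. Since the degree is finite, $\xi_t(i)$ depends almost surely on finitely many Poisson points and initial potentials. An \textit{input} of $j$ is a stimulus of $j$ or a spike of some $l\to j$.

The truncated process $X_t=\xi_t\wedge K$ is a Feller process on the compact space $\{0,\dots,K\}^{\II}$. The systems started from $\xi$ and from $\xi\wedge K$ have the same spikes. They agree at a neuron from its first spike on, and that spike comes after a time of mean at most $M$. Hence the stationary distributions of $\xi$ and $X$ correspond bijectively, and convergence in law of $X_t$ implies that of $\xi_t$. It suffices to prove our statements for $X$.

\begin{theo}\label{T1}
For each $\eps\in(0,1/4)$ there is $K_0(\eps)$ with the following property. Assume that $K\ge K_0(\eps)$, that $w\ge\eps$, and that the degree of the network is at most $K^{-\eps}\sigma$. Then (\ref{gen}) has a unique stationary distribution $\mu$, and $\xi_t$ converges in law to $\mu$ from every initial configuration.
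\end{theo}

\begin{ex}
Take $\II=\Z^d$, with synapses between all pairs at distance at most $r$. For any fixed $d$, $r$ and $w$, Theorem \ref{T1} applies for all large $K$. The number of neighbours may even grow like $K^{1/2-\eps}$. The condition of \cite[Theorem 1]{Y} would require this number to be at most $(1+\lambda)^{-K}<1$.
\end{ex}

For finite $F\subset\II$, let $\mu^{[F]}$ be the stationary distribution of the system on the subgraph induced by $F$. It is unique, because $X$ can reach the constant configuration $K$ from anywhere. Let $d(F^c,\Lambda)$ be the length of a shortest directed path from $F^c$ to $\Lambda$.

\begin{theo}\label{T2}
Under the assumptions of Theorem \ref{T1}, there is $C_*=C_*(\eps,K,w)$ such that, for all finite $\Lambda\subset F$, the laws of $(\xi(j)\wedge K)_{j\in\Lambda}$ under $\mu$ and $\mu^{[F]}$ are at total variation distance at most
\[
C_*\,|\Lambda|\,2^{-d(F^c,\Lambda)}.
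\]
\end{theo}

Given $C_*$, this yields an exact sampler for these marginals. Draw a uniform variable, and compute the truncated law on growing balls until the bound determines the corresponding quantile under $\mu$. The procedure stops almost surely. We make no claim about its cost.

Let ${\mathbb T}_D$ be the rooted tree in which every neuron has $D$ children, with a synapse from each child to its parent. On this network a spike destroys at least $K$ units of potential and creates at most one.

\begin{theo}\label{T3}
There is an absolute constant $K_1$ such that the following holds for $K\ge K_1$ and $w>0$. If
\[
\sigma\log^9K\le D\le K/10,
\]
then the system on ${\mathbb T}_D$ has at least two stationary distributions. Moreover, for some initial distribution the law of $X_t$ is periodic and not constant in $t$.
\end{theo}

Let $D_c(K,w)$ be the smallest degree of a network with more than one stationary distribution. Theorems \ref{T1} and \ref{T3} give the following.

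\begin{cor}
For $\eps\in(0,1/4)$, large $K$ and $\eps\le w\le K^{1-\eps}$,
\[
K^{-\eps}\sigma\le D_c(K,w)\le\lceil\sigma\log^9K\rceil .
\]
In particular $D_c(K,w)=K^{1/2+o(1)}$ for every fixed $w>0$.
\end{cor}

We do not know whether $D_c$ is exactly of order $\sigma$, nor whether uniqueness can fail at this scale on a lattice.

\section{Coupling procedure}\label{coupling}

In Sections \ref{coupling} and \ref{proof12} we assume the hypotheses of Theorem \ref{T1} and put
\[
D=K^{-\eps}\sigma,\qquad \eta=K^{\eps/2}/\sigma,\qquad \delta=\eps/10 .
\]
Thus $D\eta=K^{-\eps/2}$. The constants $C,c>0$ depend only on $\eps$, while $C_*$ may also depend on $K$ and $w$. Their values change from line to line. Note that $\lambda\le C$. A quantity is \textit{negligible} if it is $O(K^{-a})$ for every $a$, uniformly in $w$, the network and the initial state. An event holds \textit{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

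Fix finite sets $\Lambda\subset F$. Until Section \ref{conclusion} the network is the one induced by $F$. Fix a function $f$ of $(x(j))_{j\in\Lambda}$ with values in $[0,1]$, and a continuous $\varphi:\R_+\to[-1,1]$ with compact support. The bounded function
\[
u_t(x)=\int_0^\infty\varphi(t+s)\,\E_xf(X_s)\,ds
\]
solves $(\partial_t+\LL)u=-\varphi f$, where $\LL$ now denotes the generator of $X$. We want to bound its dependence on each coordinate, uniformly in $F$ and $\varphi$.

\subsection{Avalanches}

Let $U_k$ and $R_k$ be the maps induced by $\pi_k^0$ and $\pi_k^K$ on $\{0,\dots,K\}^F$. Put
\[
\nabla_k(t,x)=u_t(U_kx)-u_t(x),\qquad \Delta_k(t,x)=u_t(R_kx)-u_t(x).
\]
Let $\Lambda^+$ consist of $\Lambda$ and the neurons with a synapse to $\Lambda$. Our basic quantity measures the effect of one unit given to a neuron at rest:
\[
g_k=\one\{k\in\Lambda^+\}+\sup\{|\nabla_k(t,x)|:\ t\ge0,\ x(k)=0\}.
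\]

A spike \textit{triggers} $j$ if it raises the potential of $j$ from $K-1$ to $K$. The \textit{avalanche} of a spike consists of that spike and, recursively, the avalanches of the next spikes of the neurons it triggers. To a spike of $l$ occurring from the configuration $x$ we assign the cost
\[
\chi_l(x)=g_l+\lambda\sum_{j:\,j\to l}\one\{x(j)\ge K\}\,g_l+\lambda\sum_{j:\,l\to j}\one\{x(j)\ge K\}\,g_j .
\]
For $x(k)=K$, let $V_k(x)$ be the expected total cost of the avalanche of the first spike of $k$, for the process started from $x$.

Avalanches can be described by paths. Given a directed path $\gamma=(l_0,\dots,l_n)$ with $l_0=k$, possibly with repetitions, let $T_0$ be the first ring of $k$ and $T_m$ the first ring of $l_m$ after $T_{m-1}$. Put
\begin{equation}\label{Agamma}
\Av_\gamma=\{X_{T_{m-1}-}(l_m)=K-1\ \hbox{ for }1\le m\le n\}.
\end{equation}
The spikes of the avalanche correspond to the paths for which $\Av_\gamma$ occurs, and their costs are $\chi_{l_n}(X_{T_n-})$. We write $|\gamma|=n$ and $g_\gamma=g_{l_n}$.

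\begin{lem}\label{Laval}
If $x(k)=K$, then $\lambda|\Delta_k(t,x)|\le V_k(x)$. If $x(k)<K$ and $T^k$ is the time at which $k$ reaches $K$, then
\begin{equation}\label{nabla}
|\nabla_k(t,x)|\le(K-x(k))\,g_k+\E_x\int_0^{T^k}\one\{X_s(k)=K-1\}\,V_k(U_kX_s)\,ds .
\end{equation}
\end{lem}

\begin{proof}
For any map $Q$ of the configuration space, $(\partial_t+\LL)(u\circ Q-u)$ equals
\begin{equation}\label{comm}
-\varphi\,(f\circ Q-f)+\sum_j[u\circ QU_j-u\circ U_jQ]+\lambda\sum_j[u\circ QR_j-u\circ R_jQ].
\end{equation}
Take $Q=R_k$ and $x(k)=K$. In the first sum only $j=k$ contributes, and it compares the potentials $0$ and $1$ at $k$. Together with the term containing $f$, it is at most $g_k$ in absolute value. In the second sum there are two kinds of nonzero terms, both with $j\ne k$.
\begin{itemize}
\item If $x(j)=K$, both neurons spike in either order. The one that spikes first ends at $1$ if it has a synapse from the other, and at $0$ otherwise. The term is at most $g_k\one\{j\to k\}+g_j\one\{k\to j\}$ in absolute value.
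\item If $k\to j$ and $x(j)=K-1$, the term equals $-\Delta_j(t,R_kx)$.
\end{itemize}
Apply Dynkin's formula up to $T_0$, when $\Delta_k$ vanishes. Since $\lambda\E\int_0^{T_0}\phi(s,X_s)ds=\E\phi(T_0,X_{T_0-})$ for bounded $\phi$, we obtain
\[
\lambda|\Delta_k(t,x)|\le\E_x\Big[\chi_k(X_{T_0-})+\sum_{j\ {\rm triggered\ at}\ T_0}\lambda|\Delta_j(t+T_0,X_{T_0})|\Big].
\]
Iterate this inequality. The remainder tends to zero because $\sum_{|\gamma|=n}\PP(\Av_\gamma)\to0$, by the bound (\ref{worstpath}) below, whose proof does not use the present lemma.

For $Q=U_k$ and $x(k)<K$, the two sums in (\ref{comm}) reduce to $-\lambda\one\{x(k)=K-1\}\Delta_k(t,U_kx)$. Apply Dynkin's formula up to $T^k$, when $\nabla_k$ vanishes, and use $\E_xT^k\le K-x(k)$.
\end{proof}

Let $V_k^s$ be defined like $V_k$, with the rings of $k$ during $[0,s]$ erased. For $x(k)\ge K-1$ put
\[
\bar V_k(x)=\frac12V_k(U_kx)+\frac12\int_0^\infty e^{-s}V_k^s(U_kx)\,ds .
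\]
Suppose $x(k)=K-1$. On $\{T^k>s\}$ the neuron $k$ has had no stimulus, and $U_kX_s$ is the state of the process started from $U_kx$ with the rings of $k$ erased. That process does not depend on the stimuli of $k$ in $[0,s]$. As $g_k\le V_k$, (\ref{nabla}) gives
\begin{equation}\label{nabla2}
|\nabla_k(t,x)|\le2\bar V_k(x)\qquad\hbox{if }x(k)=K-1.
\end{equation}

\subsection{The ghost neuron}

Fix $i\in F$ and start the process from $x$ with $x(i)=0$. Add a \textit{ghost} neuron $i'$ with initial potential $1$. It has the same incoming synapses as $i$ and no outgoing ones. It uses its own stimuli and clock until
\[
\tau=\inf\{t:X_t(i')=X_t(i)\},
\]
and those of $i$ afterwards. Let $(\F_t)$ be the natural filtration, and let $N_j(t)$ count the spikes of $j$ up to time $t$.

The integer $(K+1)(N_{i'}-N_i)+X(i')-X(i)$ starts at $1$, moves by unit steps, and is absorbed at $0$ or $K+1$ at time $\tau$. Therefore
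\begin{equation}\label{alternate}
N_{i'}(t)-N_i(t)\in\{0,1\}\qquad\hbox{for all }t .
\end{equation}

We define a second configuration $\xi'_t$ on $F$ in which the ghost takes the place of $i$, while every other neuron keeps its spike times. Put $\xi'_t(i)=\xi_t(i')$. If $i\to k$, let $\xi'_t(k)$ be $\xi_t(k)$ plus the increment of $N_{i'}-N_i$ since the last spike of $k$, or since time $0$ if there has been none. At all other neurons put $\xi'_t=\xi_t$. Let $X'=\xi'\wedge K$, so that $X'_0=U_ix$. By (\ref{alternate}), $|\xi'_t(k)-\xi_t(k)|\le1$ for $k\ne i$. For $i\to k$, a \textit{conflict} at $k$ is the event
\[
H^k_t=\big\{\{\xi_t(k),\xi'_t(k)\}=\{K-1,K\}\big\}.
\]

The process $X'$ jumps according to $\LL$, except when the clock of $k$ rings during a conflict at $k$. If $X'(k)=K$, the jump to $R_kX'$ is then omitted. If $X'(k)=K-1$, there is an extra jump to $R_kU_kX'$. By Lemma \ref{Laval} and (\ref{nabla2}), the resulting error in the drift of $u(X')$ is at most $C\bar V_k(X')$.

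Apply Dynkin's formula to $u(X')-u(X)$ up to the first time at which $X'=X$. After $\tau$ it is enough to wait for one spike of each target of $i$. So this time has mean at most $\E\tau+DM$, which is at most $C_*$ by Lemma \ref{Lmeet} below. Also $f(X')=f(X)$ unless $i\in\Lambda^+$. Hence
\begin{equation}\label{gi}
g_i\le C_*\one\{i\in\Lambda^+\}+C\sup_x\sum_{k:\,i\to k}\E\int_0^\infty\one_{H^k_t}\bar V_k(X'_t)\,dt .
\end{equation}

For a path $\gamma=(l_0,\dots,l_n)$ let $|\gamma|_i=\#\{1\le m\le n:l_m\ne i\}$. There are no loops, so $|\gamma|_i\ge(n-1)/2$. Put
\[
S_{i,k}=\sum_{\gamma\ {\rm from}\ k}\eta^{|\gamma|_i}g_\gamma .
\]
The next proposition shows that the coupling is contracting.

\begin{prop}\label{P1}
For $i\to k$ and every $x$ with $x(i)=0$,
\[
\E\int_0^\infty\one_{H^k_t}\bar V_k(X'_t)\,dt\le\frac{CK^{4\delta}\log K}{\sigma}\,S_{i,k}.
\]
\end{prop}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{proof12}

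We first bound the cost of a conflict, then the number of conflicts. The synapse $i\to k$ is fixed, and we write $H_t=H_t^k$.

\subsection{The cost of a conflict}

For a time interval $J$, let $A_j(J)$, $I_j(J)$ and $N_j(J)$ be the numbers of stimuli, inputs and spikes of $j$ in $J$. Let ${\bf A}$ be the matrix ${\bf A}_{lj}=\one\{j\to l\}$.

\begin{lem}\label{Linput}
Consider a finite network with in-degrees at most $D\le K/10$, and suppose that $N_j(J)\le2+I_j(J)/K$ for all $j$. Put $\Gamma=\sum_{n\ge0}({\bf A}/K)^n$. Then
\[
I_l(J)\le3D+\sum_j\Gamma_{lj}A_j(J),\qquad \PP\big(I_l(J)>3|J|+3D\big)\le e^{-|J|/3}.
\]
The row sums of $\Gamma$ are at most $10/9$. So are its column sums, if the out-degrees are at most $D$.
\end{lem}

\begin{proof}
The bounds on $\Gamma$ are geometric series. Iterating $I_l\le A_l+2D+\sum_{j\to l}I_j/K$ gives the first inequality. By convexity, the exponential moments of $\frac9{10}\sum_j\Gamma_{lj}A_j(J)$ are at most those of a Poisson variable of mean $|J|$. Chernoff's bound gives the second inequality.
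\end{proof}

The hypothesis on $N_j$ holds for our process, since two consecutive spikes are separated by at least $K$ inputs.

Fix $t\ge K/4$ and put $t_0=t-K/8$. The \textit{spliced process} $Y$ on $F$ equals $\xi$ before time $t$ and jumps to $\pi_k^0\xi'_t$ at time $t$. Afterwards it follows the usual dynamics with the same Poisson processes, except that with probability $1/2$ the rings of $k$ are erased during an independent exponential time of mean one. On $H_t$, the quantity $\bar V_k(X'_t)$ is the expected cost, given $\F_t$, of the avalanche in $Y$ of the first spike of $k$ after $t$.

At a neuron other than $i$, the jump of $Y$ at time $t$ has size at most $2$ and is determined by the spike trains. Lemma \ref{Linput} applies to $Y$, since the jump affects only one interspike interval of each neuron.

\begin{lem}\label{Lanti}
Assume $w<\sqrt K$. Let $Y$ be the spliced process, or the process $\xi$ started anywhere at time $t_0=0$. Condition on $\F_{t_0}$, on all clocks and erasures, and on the ghost's own Poisson processes. Take distinct pairs $(l_m,t_m)$ with $t_m>t_0$, and integers $y_m\ge K/2$, for $1\le m\le n$. In the spliced case assume $l_m\ne i$. Let $\cal E$ be the event that
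\begin{enumerate}
\item $Y_{t_m-}(l_m)=y_m$ for all $m$;
\item whenever $l_m=l_{m'}$ and $t_m<t_{m'}$, this neuron spikes in $[t_m,t_{m'})$.
\end{enumerate}
Then the conditional probability of $\cal E$ is at most $\prod_{m=1}^n C/\sqrt{K\wedge(t_m-t_0)}$.
\end{lem}

\begin{proof}
Let $J_m=(t_0\vee(t_m-K/8),t_m)$. For $B\subset\{1,\dots,n\}$, let ${\cal E}_B$ be the part of $\cal E$ on which $l_m$ spikes in $J_m$ exactly for $m\in B$. We bound its probability in two ways.

First, if ${\cal E}_B$ is nonempty, the windows $J_m$, $m\notin B$, belonging to one neuron are disjoint. Modify the dynamics as follows: for $m\notin B$, erase the rings of $l_m$ in $J_m$, and overwrite its potential by $y_m$ at the end of $J_m$. On ${\cal E}_B$ this changes nothing. In the modified dynamics, neither the spike trains nor the potential of $l_m$ at the start of $J_m$ depend on the stimuli in these windows. Thus ${\cal E}_B$ forces the independent Poisson variables $A_{l_m}(J_m)$, $m\notin B$, to take values determined by the remaining randomness. A Poisson law of mean $a$ has atoms of size at most $a^{-1/2}$. With $\Pi=\prod_{m=1}^n|J_m|^{-1/2}$ we get
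\[
\PP({\cal E}_B)\le\prod_{m\notin B}|J_m|^{-1/2}\le K^{|B|/2}\,\Pi .
\]

Second, for $m\in B$, the neuron $l_m$ receives at least $K/2-2$ inputs in $J_m$ after its last spike before $t_m$. These sets of inputs are disjoint. For each neuron $l$, apply Lemma \ref{Linput} to the components of $O_l=\bigcup\{J_m:m\in B,\ l_m=l\}$, and sum over $l$. On ${\cal E}_B$ we find
\[
(K/2-2-3D)|B|\le\sum_j\int\phi_j\,dA_j,\qquad \phi_j=\sum_l\Gamma_{lj}\one_{O_l}.
\]
Here $0\le\phi_j\le10/9$, $\sum_j\int\phi_j\le K|B|/7$ and $D\le\sqrt K$. Chernoff's bound gives $\PP({\cal E}_B)\le e^{-cK|B|}$.

If $|B|\le n/\log K$, the first bound is at most $e^{n/2}\Pi$. Otherwise the second is at most $K^{-n}\le\Pi$. Sum over the $2^n$ sets $B$.
\end{proof}

\begin{lem}\label{Lworst}
Put $\Xi=C$ if $w\ge\sqrt K$, and $\Xi=\exp(CK^{1-\eps/2})$ otherwise. For every neuron $l$, every $x$ with $x(l)=K$ and every path $\gamma$ from $l$,
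\begin{equation}\label{worstpath}
\PP_x(\Av_\gamma)\le\Xi\,\eta^{|\gamma|}.
\end{equation}
Moreover $V_l$ and $\bar V_l$ are everywhere at most $\Xi\sum_{\gamma\ {\rm from}\ l}\eta^{|\gamma|}g_\gamma$.
\end{lem}

\begin{proof}
Let $w\ge\sqrt K$. Each visit of $l_1$ to $K-1$ has mean duration at most one. Two visits are separated by a ring of $l_1$, and the mean number of such rings before $T_0$ is one. Hence
\[
\PP_x(X_{T_0-}(l_1)=K-1)=\lambda\E_x\int_0^{T_0}\one\{X_s(l_1)=K-1\}ds\le2\lambda\le\eta .
\]
The strong Markov property gives (\ref{worstpath}).

Let $w<\sqrt K$. The times $T_m$ are functions of the clocks and form a Poisson process of rate $\lambda$. On $\Av_\gamma$ the neuron $l_m$ spikes at $T_m$, so Lemma \ref{Lanti} applies to the pairs $(l_m,T_{m-1})$. We split according to the number $r$ of these times that are smaller than $K$:
\[
\PP_x(\Av_\gamma)\le\E\prod_{m=0}^{n-1}\frac{C}{\sqrt{K\wedge T_m}}
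\le\sum_{r=0}^n\Big(\frac C{\sqrt K}\Big)^{n-r}\frac{(2C\lambda\sqrt K)^r}{r!}
\le\eta^ne^{2C\lambda\sqrt K/\eta}.
\]
This is (\ref{worstpath}).

Finally, $\chi_j\le(1+\lambda D)g_j+\lambda\sum_{j\to j'}g_{j'}$. In the first case $\lambda D\le1$ and $\lambda\le\eta$. In the second, polynomial factors are absorbed in $\Xi$. This bounds $V_l$, and $\bar V_l$ is an average of values of $V_l$.
\end{proof}

For $w<\sqrt K$ this worst-case bound is useful only on events of probability $e^{-cK}$. The next two lemmas treat typical configurations. We write $\PP_0$ and $\E_0$ for conditioning on $\F_{t_0}$.

\begin{lem}\label{Lover}
Assume $w<\sqrt K$ and put $h=K^\delta w$. For each $j\ne i$, w.o.p.\ under $\PP_0$, the spliced process satisfies $Y_s(j)\le K+Ch$ for all $s\in[t,t+K]$.
\end{lem}

\begin{proof}
Put $r_0=3h+3D$ and $r_{p+1}=2h+2K^{-\eps/2}r_p+4$. All these numbers are below $K/4$. We show by induction on $p\le\lceil1/\eps\rceil$ that, for each neuron $l$ and each $s\ge t_0+K/16+ph$,
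\begin{equation}\label{rp}
I_l([s,s+h])\le r_p\qquad\hbox{w.o.p.}
\end{equation}
For $p=0$ this is Lemma \ref{Linput}.

Assume (\ref{rp}) for $p$, and take $s$ admissible for $p+1$. W.o.p., each $j\to l$ has at most $r_p$ inputs in each of $[s-h,s]$ and $[s,s+h]$, and its clock rings in $[s-h,s)$ unless $j=k$. Each such $j$ then spikes at most twice in $[s,s+h]$. If it does spike and $j\notin\{i,k\}$, then $|Y_{s-}(j)-K|\le r_p+2$. Let $\nu=\lceil h+K^{-\eps/2}r_p\rceil$. By Lemma \ref{Lanti}, the probability that at least $\nu$ of these neurons satisfy the last inequality is at most
\[
\Big(\frac{eD}{\nu}\Big)^\nu\Big(\frac{Cr_p}{\sqrt K}\Big)^\nu\le(CK^{-\eps/2})^\nu ,
\]
which is negligible. This proves (\ref{rp}) for $p+1$.

For $p=\lceil1/\eps\rceil$ we have $r_p\le Ch$. Cover $[t-4h,t+K]$ by intervals of length $h$. W.o.p., $j$ has at most $Ch$ inputs in each of them, and each $s\in[t,t+K]$ is preceded within time $4h$ by a ring of $j$ that is not erased. Just after such a ring the potential is below $K$.
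\end{proof}

\begin{lem}\label{Ltypical}
Assume $w<\sqrt K$ and $t\ge K/4$. Then
\[
\E_0[\one_{H_t}\bar V_k(X'_t)]\le CK^{2\delta-1/2}\,\PP_0(H_t)^\delta\,S_{i,k}.
\]
\end{lem}

\begin{proof}
For $\gamma=(l_0,\dots,l_n)$ from $k$, define $T_m$ and $\Av_\gamma$ as in (\ref{Agamma}), for the process $Y$ after time $t$. Put $a=|\gamma|_i$. On $H_t$ we have $Y_{t-}(k)\in\{K-1,K\}$ almost surely, and $k$ spikes at $T_0$. Apply Lemma \ref{Lanti} to $(k,t)$ and to the pairs $(l_m,T_{m-1})$ with $l_m\ne i$. This gives
\begin{equation}\label{t1}
\PP_0(H_t\cap\Av_\gamma)\le(CK^{-1/2})^{a+1}.
\end{equation}
For $j\notin\{i,l_n\}$ we also have
\begin{equation}\label{t2}
\lambda\,\PP_0\big(H_t\cap\Av_\gamma\cap\{Y_{T_n-}(j)\ge K\}\big)\le(CK^{\delta-1/2})^{a+2}.
\end{equation}
If $a>1/\delta$, this follows from (\ref{t1}). If $a\le1/\delta$, then $T_n\le t+K$ w.o.p., so Lemma \ref{Lover} leaves at most $Ch$ possible values for $Y_{T_n-}(j)$. Add the pair $(j,T_n)$ in Lemma \ref{Lanti} and use $\lambda h=K^\delta$. The negligible error is absorbed because $a$ is bounded.

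The left sides of (\ref{t1}) and (\ref{t2}) are also at most $C\PP_0(H_t)$. We use $\min(y,z)\le y^{1-\delta}z^\delta$ and put $\eta_0=K^{2\delta-1/2}\le\eta$. The two left sides are then at most $C\PP_0(H_t)^\delta$ times $\eta_0^{a+1}$ and $\eta_0^{a+2}$, respectively. In the terms of $\chi_{l_n}$ with $j=i$ we simply drop the indicator. The contribution of $\gamma$ is therefore at most
\[
C\,\PP_0(H_t)^\delta\,\eta_0^{a+1}\Big[(1+D\eta_0)g_{l_n}+\sum_{j:\,l_n\to j}\eta_0^{\one\{j\ne i\}}g_j\Big].
\]
We have $D\eta_0\le1$, and the last sum corresponds to extending $\gamma$ by one step. Summing over $\gamma$ proves the lemma.
\end{proof}

\subsection{The number of conflicts}

Here the network includes the ghost. The \textit{phase} of $j$ is $\Theta_j=MN_j+X(j)$, so that $N_j=\lfloor\Theta_j/M\rfloor$. Let $W_j(t)$ count the \textit{wasted} spikes, namely those that reach $j$ while $X(j)=K$. A stimulus below threshold increases $\Theta_j$ by $1$, and a spike of $j$ increases it by $w$. Hence
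\begin{equation}\label{phase}
\Theta_j(t)=\Theta_j(0)+t+\MM_j(t)+\sum_{l\to j}N_l(t)-W_j(t),
\end{equation}
where $\MM_j$ is a martingale with jumps at most $\sigma$ and
\[
\langle\MM_j\rangle_t=\int_0^t\big(\one\{X_s(j)<K\}+w\one\{X_s(j)=K\}\big)ds .
\]
These martingales are orthogonal, except for the pair $\{i,i'\}$ after $\tau$. We call every other pair of distinct neurons \textit{admissible}. The estimates up to Lemma \ref{Lmeet} hold from any state of the enlarged system.

Let $T$ be a stopping time of finite mean. By (\ref{phase}), $M\E N_j(T)\ge\E T-K$. Also $\E\langle\MM_j\rangle_T$ is at least $\eps\,\E T$ and at least $w^2\E N_j(T)$. Therefore
\begin{equation}\label{qv}
\E\langle\MM_j\rangle_T\ge c\,\sigma^2(\E T/M-1).
\end{equation}

In the other direction, (\ref{phase}) gives $\max_j\E N_j(4M)\le5M/(M-D)\le6$, and so $\E\langle\MM_j\rangle_{4M}\le C\sigma^2$. Iterate the inequalities of Markov and Doob with the strong Markov property. It follows that $N_j(4M)$ and $\sup_{t\le4M}|\MM_j(t)|/\sigma$ have uniformly exponential tails. By convexity, so does $D^{-1}\sum_{l\to j}N_l(4M)$.

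Put $\rho=K^\delta\sigma$ and $L=M/\sigma$, and note that $1\le L\le\sqrt{K+1}$. Call $j$ \textit{regular at time $s$} if
\[
|\Theta_j(s+r)-\Theta_j(s)-r|\le\rho/10\qquad\hbox{for }0\le r\le4M .
\]
By the tail bounds, this holds w.o.p.\ given $\F_s$. Let $\|\cdot\|$ be the distance to $M\Z$. Call $j$ and $l$ \textit{close at time $s$} if $\|X_s(j)-X_s(l)\|\le\rho$.

A spike of $l$ is wasted at $j$ only if both neurons are at $K$. If this happens during $(s,s+2M]$ and both are regular at $s$, then they are close at $s$. Consequently
\begin{equation}\label{waste}
\E[W_j(s+2M)-W_j(s)\mid\F_s]\le C\sum_{l\to j}\big(\one\{j,l\hbox{ close at }s\}+K^{-2}\big).
\end{equation}

We count close encounters with a discrete form of Tanaka's argument for local times.

\begin{lem}\label{Lwalk}
Let $Z_{n+1}=Z_n+v+\zeta_{n+1}+e_{n+1}$ be adapted, with a constant $|v|\le1$. Suppose that, given the past, $\zeta_{n+1}$ has mean zero, variance at least $c$, and $\E e^{c|\zeta_{n+1}|}\le C$. Let $1\le m\le L^2$ and $\bar e=\E\sum_{n=1}^m|e_n|$. For every interval $J$ of length at least one,
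\[
\E\,\#\{0\le n<m:Z_n\in J+L\Z\}\le C|J|(\sqrt m+\bar e).
\]
\end{lem}

\begin{proof}
By covering and translation, it suffices to count the $n$ for which $Z_n+v$ is within a small constant distance $c_0$ of $L\Z$. Let $\kappa=c_1\max(|v|,m^{-1/2})$ with $c_1$ small, and put
\[
\psi(y)=\sum_{z\in L\Z}e^{-\kappa|y-z|},\qquad \Sigma=\E\sum_{n<m}\psi(Z_n).
\]
Since $\kappa L\ge c_1$, we have $\psi\le C$. Moreover $|\psi'|\le\kappa\psi$, and $\psi''$ is $\kappa^2\psi$ minus a point mass $2\kappa$ at each point of $L\Z$. The moment assumptions give $\E|y+\zeta_{n+1}|-|y|\ge c$ for $|y|\le c_0$, conditionally on the past. By Taylor's formula,
\[
\E[\psi(Z_{n+1})-\psi(Z_n)]\le C\kappa^2\E\psi(Z_n)+C\kappa\E|e_{n+1}|-c\kappa\,\PP\big({\rm dist}(Z_n+v,L\Z)\le c_0\big).
\]
The expected count is thus at most $C(\sqrt m+\kappa\Sigma+\bar e)$. If $|v|\le m^{-1/2}$, then $\kappa\Sigma\le C\sqrt m$ and we are done.

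Otherwise $\kappa=c_1|v|$. Let $\Psi$ be a primitive of $\psi$. Then $|\Psi(y+s)-\Psi(y)-s\psi(y)|\le\kappa s^2e^{\kappa|s|}\psi(y)$. We take $s=v+\zeta_{n+1}$ and sum over $n$. For $c_1$ small enough this gives
\[
\frac{|v|}2\Sigma\le\E|\Psi(Z_m)-\Psi(Z_0)|+C\bar e
\le\frac2\kappa\Big(1+\frac{|v|m+C\sqrt m+\bar e}{L}\Big)+C\bar e ,
\]
because $\psi$ has integral $2/\kappa$ over a period. Since $m/L\le\sqrt m$, the right side is at most $C(\sqrt m+\bar e)$.
\end{proof}

\begin{lem}\label{Lclose}
Let $p(m)$ be the supremum, over initial states and admissible pairs, of the expected number of $0\le n<m$ such that the pair is close at time $2Mn$. Then $p(m)\le CK^\delta\sqrt m$ for $1\le m\le L^2$.
\end{lem}

\begin{proof}
Insert $N=(\Theta-X)/M$ in (\ref{phase}) and solve the linear system. The matrix ${\bf B}=\sum_{n\ge0}({\bf A}/M)^n$ differs from the identity by a nonnegative matrix with row sums at most $2D/M$. We find that each coordinate of $\Theta(t)$ is within $2D$ of that of
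\[
\tilde\Theta(t)={\bf B}\big(\Theta(0)+t\one+\MM(t)-W(t)\big).
\]
For an admissible pair $\{j,l\}$ put $Z_n=(\tilde\Theta_j-\tilde\Theta_l)(2Mn)/\sigma$. The term $t\one$ gives a constant drift with $|v|\le4D/\sigma$. The martingale part is $(\MM_j-\MM_l)/\sigma$ plus a combination of the martingales $\MM/\sigma$ with total weight at most $4D/M$. It satisfies the assumptions of Lemma \ref{Lwalk}, by orthogonality, (\ref{qv}) and the tail bounds. The remaining part comes from $W$, and (\ref{waste}) gives $\bar e\le C(D/\sigma)(p(m)+1)$.

If the pair is close at $2Mn$, then $Z_n$ is within $2K^\delta$ of $L\Z$. Hence
\[
p(m)\le CK^\delta\big(\sqrt m+K^{-\eps}(p(m)+1)\big).
\]
As $p(m)$ is finite and $\delta<\eps$, the lemma follows.
\end{proof}

Let $G=\Theta_{i'}-\Theta_i$. The argument for (\ref{alternate}) shows that $0\le G\le M$.

\begin{lem}\label{Lmeet}
Restart the coupling from any state, with $G(0)=y$. Then $\E\tau\le CML^2$, and for every admissible pair
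\[
\E\,\#\{n\ge0:\ 2Mn\le\tau,\ \hbox{the pair is close at }2Mn\}\le CK^\delta(\log K)(1+y/\sigma).
\]
\end{lem}

\begin{proof}
The enlarged system is a finite Markov chain in which a meeting is possible from every state. So $\E\tau$ and $\bar W=\E[W_i(\tau)+W_{i'}(\tau)]$ are finite. Put $\beta=1+(y+\bar W)/\sigma$. The synaptic terms cancel in (\ref{phase}), and
\[
G=y+\MM_{i'}-\MM_i+W_i-W_{i'} .
\]
For $R\ge\max(\sigma,y)$ let $\tau_R=\tau\wedge\inf\{t:G(t)>R\}$. Up to this time $0\le G\le2R$, and $\E G(\tau_R)\le\sigma\beta$. Hence $\PP(\tau_R<\tau)\le\sigma\beta/R$. Up to $\tau$ the quadratic variation of $G$ is at least that of $\MM_i$. It\^o's formula for $G^2$ thus gives
\[
\E\langle\MM_i\rangle_{\tau_R}\le\E G(\tau_R)^2+4R\bar W\le6R\sigma\beta .
\]
By (\ref{qv}), $\E\tau_R\le CM\beta R/\sigma$. We take $R=\sigma\sqrt m$ and then $R=M$, and obtain
\begin{equation}\label{tail}
\PP(\tau\ge2Mm)\le C\beta/\sqrt m,\qquad \E\tau\le CML\beta .
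\end{equation}
The first bound is trivial when $y>\sigma\sqrt m$.

Let $m_*$ be the largest power of two not exceeding $L^2$. Split the positive integers into the intervals $[m,2m)$, for powers of two $m<m_*$, and $[rm_*,(r+1)m_*)$, for $r\ge1$. Use the Markov property at the start of each interval. By Lemma \ref{Lclose} and (\ref{tail}), the expected count in the statement is at most
\[
1+\sum_{m=2^r<m_*}\PP(\tau\ge2Mm)\,p(m)+\frac{\E\tau}{2Mm_*}\,p(m_*)\le CK^\delta(\log K)\beta .
\]
Applying this to the pairs in (\ref{waste}) yields $\bar W\le CDK^\delta(\log K)\beta\le\sigma\beta/2$. Thus $\beta\le2(1+y/\sigma)\le4L$, and both claims follow.
\end{proof}

We return to the initial potentials $0$ and $1$ for $i$ and $i'$.

\begin{lem}\label{Lconflict}
If $w\ge\sqrt K$, then
\begin{equation}\label{c1}
\int_0^\infty\PP(H_t)\,dt\le CK^\delta(\log K)/\sigma .
\end{equation}
If $w<\sqrt K$, then $\PP(H_t)\le e^{-cK}$ for $t\le K/4$, and
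\begin{equation}\label{c2}
\int_{K/4}^\infty\E\big[\PP(H_t\mid\F_{t-K/8})^\delta\big]dt\le CK^{2\delta}\log K .
\end{equation}
\end{lem}

\begin{proof}
\textit{Step 1: the two neurons usually meet at once.} Let $b_0$ be the first spike time of $i'$ if $w\ge\sqrt K$, and let $b_0=K/8$ otherwise. We claim that
\begin{equation}\label{first}
\E\big[\one\{b_0\le\tau\}(1+G(b_0)/\sigma)\big]\le C/\sigma .
\end{equation}
In the first case $X(i)<X(i')$ before $b_0\wedge\tau$. So nothing is wasted at $i$, and $G$ is a supermartingale up to that time. It starts at $1$, and $G(b_0)\ge w\ge\sigma/2$ on $\{b_0\le\tau\}$. This gives (\ref{first}).

In the second case Lemma \ref{Linput} shows that, with probability at least $1-e^{-cK}$, neither $i$ nor $i'$ reaches $K$ by time $K/4$. On that event there is no conflict up to $K/4$, and $G$ is a simple random walk started at $1$ and absorbed at $0$. This walk has mean one and survives until $K/8$ with probability at most $C/\sqrt K$. Again (\ref{first}) follows.

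Put $b_n=b_0+2Mn$. Let $\BB$ be the set of $n\ge0$ such that $b_n\le\tau$, and either $n=0$ or $k$ is close to $i$ or $i'$ at $b_n$. By (\ref{first}) and Lemma \ref{Lmeet},
\begin{equation}\label{EB}
\E|\BB|\le CK^\delta(\log K)/\sigma .
\end{equation}

\textit{Step 2: a conflict needs a close encounter.} A \textit{cycle} is an interval between consecutive spikes of $k$, or the interval before its first spike. A cycle starting after $\tau$ contains no conflict. Consider a cycle starting at $s\in[b_n,b_{n+1})$. Suppose that $k$, $i$ and $i'$ are regular at $b_n$, and that $k$ is close to neither $i$ nor $i'$ at $b_n$. We claim that this cycle contains no conflict either.

The assumptions force $\rho<M/2$, so the cycle ends before $s+2M$. Let $t$ be a time of the cycle with $X_t(k)\ge K-1$. Then $\Theta_k(s)\in M\Z$ and $|\Theta_k(t)-\Theta_k(s)-M|\le w+1$. For $j\in\{i,i'\}$ put $\theta=\Theta_k(s)+\Theta_j(b_n)-\Theta_k(b_n)$. We have $\|\theta\|>\rho$, while regularity gives
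\[
|\Theta_j(s)-\theta|\le\rho/5,\qquad |\Theta_j(t)-M-\theta|\le\rho/5+w+1<\rho .
\]
Since $N_j=\lfloor\Theta_j/M\rfloor$, each of $i$ and $i'$ spikes exactly once in $(s,t]$. Hence $\xi'_t(k)=\xi_t(k)$, as claimed.

\textit{Step 3: proof of (\ref{c1}).} There is no conflict before $b_0$, and none at all if $b_0>\tau$. The number of cycles starting in $[b_n,b_{n+1})$ has exponential tails given $\F_{b_n}$, and regularity fails with negligible conditional probability. By Step 2, the expected number of cycles containing a conflict is at most
\[
C\E|\BB|+K^{-2}\sum_n\PP(b_n\le\tau)\le C\E|\BB| ,
\]
where we used the bound on $\E\tau$ in Lemma \ref{Lmeet}. Once a conflict has begun, the next stimulus of $k$ ends all conflicts of that cycle. Now (\ref{c1}) follows from (\ref{EB}).

\textit{Step 4: proof of (\ref{c2}).} Since $\E\tau\le CK^2$ from every state, and conflicts cease at the first spike of $k$ after $\tau$, we have $\PP(H_t)\le Ce^{-ct/K^2}$. By Jensen's inequality, the times $t>K^3$ contribute a negligible amount. For $K/4\le t\le K^3$, let $\hat H_t$ be the event that some $n\in\BB$ satisfies
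\[
b_n+K/8\le t\le b_{n+2},\qquad \|X_{b_n}(k)+t-b_n\|\le\rho .
\]
This event belongs to $\F_{t-K/8}$, and $\int\PP(\hat H_t)dt\le C\rho\,\E|\BB|$.

W.o.p., neither $i$ nor $i'$ spikes by time $K/4$, and $k,i,i'$ are regular at every $b_n\le K^3$. On this event $H_t$ implies $\hat H_t$. Indeed, a conflict requires $\tau\ge b_0$. If its cycle began before $b_0$, take $n=0$. Otherwise the cycle began in some $[b_n,b_{n+1})$, with $n\in\BB$ by Step 2. In both cases the displayed conditions follow from $t\ge K/4$, the regularity of $k$, and $X_t(k)\ge K-1$. Therefore
\[
\E\big[\PP(H_t\mid\F_{t-K/8})^\delta\big]\le\PP(\hat H_t)+\PP(H_t\setminus\hat H_t)^\delta ,
\]
with a negligible last term. Integrate and use (\ref{EB}).
\end{proof}

\subsection{Conclusion}\label{conclusion}

We first prove Proposition \ref{P1}. For $w\ge\sqrt K$, combine Lemma \ref{Lworst} with (\ref{c1}). For $w<\sqrt K$, Lemmas \ref{Lworst} and \ref{Lconflict} bound the contribution of $t\le K/4$ by $Ke^{-cK}\Xi\,S_{i,k}$, and $Ke^{-cK}\Xi$ is negligible. For $t\ge K/4$, combine Lemma \ref{Ltypical} with (\ref{c2}). This proves the proposition.

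Since $4\delta<\eps/2$, Proposition \ref{P1} and (\ref{gi}) give, for large $K$,
\begin{equation}\label{rec}
g_i\le C_*\one\{i\in\Lambda^+\}+\sum_{\gamma\ {\rm from}\ i,\ |\gamma|\ge1}\eta^{|\gamma|_i}g_\gamma .
\end{equation}
We count these paths from their endpoint, with the starting point free. A path of length $n$ returns to its starting point $r\le n/2$ times, and its weight is $\eta^{n-r}$. Given the endpoint and the return times, there are at most $D^{n-r}$ such paths. The total weight of the paths of length $n$ with a given endpoint is therefore at most $2^n(D\eta)^{n/2}$.

Let $d(l)$ be the directed distance from $l$ to $\Lambda$ in $\II$, truncated at an arbitrary integer $R$. Then $d(l_0)\le n+d(l_n)$ along any path. Multiply (\ref{rec}) by $2^{d(i)}$ and sum over $i\in F$. As $\sum_{n\ge1}4^nK^{-\eps n/4}\le1/2$, we get $\sum_l2^{d(l)}g_l\le C_*|\Lambda|$. By (\ref{nabla}), $\sup|\nabla_l|\le Kg_l+\sup V_l$. Lemma \ref{Lworst} and the same counting now give
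\begin{equation}\label{osc}
\sum_{l\in F}2^{d(l)}\sup_{t,x}|\nabla_l(t,x)|\le C_*|\Lambda| ,
\end{equation}
uniformly in $F$, $f$, $\varphi$ and $R$.

From now on $X$ is the process on $\II$. Suppose that $\varphi$ vanishes outside $[0,T]$. On functions of $x|_F$, the generators of the infinite and finite systems differ only through spikes sent from $F^c$ into $F$. Each neuron receiving such spikes is at distance at least $d(F^c,\Lambda)-1$ from $\Lambda$, and receives them at rate at most $\lambda D$. Apply Dynkin's formula to $u_t(X_t|_F)$, use (\ref{osc}), and let $R\to\infty$:
\begin{equation}\label{compare}
\Big|\int_0^\infty\varphi(s)\,\E_xf(X_s)\,ds-u_0(x|_F)\Big|\le T\,C_*|\Lambda|\,2^{-d(F^c,\Lambda)} .
\end{equation}

By compactness, $X$ has a stationary distribution. Let $\mu$ be any one, and integrate (\ref{compare}) against it. Let $\varphi$ approach $\one_{[0,T]}$, divide by $T$, and let $T\to\infty$. The finite chain is ergodic, so
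\[
|\mu(f)-\mu^{[F]}(f)|\le C_*|\Lambda|\,2^{-d(F^c,\Lambda)} .
\]
This is Theorem \ref{T2}. Letting $F$ increase to $\II$ shows that $\mu$ is unique.

Finally, (\ref{osc}) bounds the oscillation of $u_0$ by $C_*|\Lambda|$. Let $F$ increase to $\II$ in (\ref{compare}), and compare the initial configuration $x$ with one drawn from $\mu$. Taking the supremum over $\varphi$ gives
\[
\int_0^\infty|\E_xf(X_s)-\mu(f)|\,ds\le C_*|\Lambda| .
\]
The integrand is Lipschitz in $s$, because $\LL f$ is bounded. Hence it tends to zero, which proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T3}}\label{proof3}

In this section all constants are absolute, and $D$ is as in Theorem \ref{T3}. Put
\[
m=\lceil\log^2K\rceil,\quad \ell=m\sigma,\quad q=D/m^3,\quad T=K-D+q,\quad h=w\log(4m).
\]
Then $h\le\ell=o(q)$. If each child spikes once in a period of length $T$, the parent receives about $K+q$ inputs. It can keep this period by losing about $q$ of them while it waits at threshold. We show that this happens in a stable way near the end of its children's volley.

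Cut the tree at a finite depth and force the leaves: they receive no stimuli, and their potential is put to $K$ at the times in $T\Z$. Observed at these times, $X$ is a finite Markov chain that can reach the constant configuration $K$ from anywhere. It therefore has a unique $T$-periodic regime. In this regime the subtrees attached to one neuron are independent and identically distributed.

Call $j$ \textit{punctual at $\theta$} if the set of $s\in[\theta-T/2,\theta+T/2]$ with $X_s(j)=K$ is a single interval, which starts in $[\theta-h,\theta]$ and has length at most $\ell$. Suppose this has probability at least $1/2$. Apply the strong Markov property at the first time in $[\theta-h,\theta]$ at which $X(j)=K$. We get
\begin{equation}\label{plower}
\PP(X_\theta(j)=K)\ge\tfrac12e^{-h/w}=1/(8m).
\end{equation}

\begin{lem}\label{Lpunctual}
For large $K$, each level of each forced tree has a time $\theta$ at which every neuron of that level is punctual with probability at least $1-K^{-2}$.
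\end{lem}

\begin{proof}
A leaf is punctual at $0$ w.o.p. Assume the claim for the children of a neuron, and shift time so that it holds at $0$. We show that the parent is punctual w.o.p.\ at some time $\theta$, with bounds that do not depend on the level.

Let $p\ge1/(8m)$ be the probability that a child is at $K$ at time $0$. Define $\theta$ by
\[
Dp\,e^{-\theta/w}=q/2,\qquad\hbox{so that}\qquad Dp\,e^{-(\theta-h)/w}=2mq .
\]
Since $Dp\ge m^2q/8\ge2mq$, we have $h\le\theta\le w\log(2m^3)\le\ell$.

\textit{Step 1: the inputs.} Period $n$ is the interval $(nT-T/2,nT+T/2]$. Let $Z_n(s)$ count the spikes of the children in $(nT+s,nT+T/2]$. By independence, w.o.p.\ at most $m$ children fail to be punctual at $nT$. By Lemma \ref{Linput}, whose hypothesis also holds for the leaves over one period, w.o.p.\ every child spikes at most six times in the period.

For $s\ge0$, a punctual child contributes to $Z_n(s)$ exactly when it is at $K$ at time $nT$ and its clock does not ring in $(nT,nT+s]$. The latter events are independent over the children, decreasing in $s$, and have probability $pe^{-s/w}$. We use the Dvoretzky--Kiefer--Wolfowitz inequality and $m\sqrt D\le\ell$. W.o.p.,
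\begin{equation}\label{volley}
Z_n(s)=\left\{\begin{array}{ll}
D+O(\ell)&\hbox{ for }-T/2\le s\le-h,\\
Dp\,e^{-s/w}+O(\ell)&\hbox{ for }0\le s\le T/2.
\end{array}\right.
\end{equation}

The \textit{delays} of the parent, from reaching $K$ to spiking, are independent exponential variables of mean $w$. Consider $K^2+4$ consecutive periods. W.o.p.\ the following hold throughout these periods, and we work on this event.
\begin{itemize}
\item The estimate (\ref{volley}) holds.
\item In each subinterval of a period, the number of stimuli of the parent is the length of the subinterval plus $O(\ell)$.
\item All delays are at most $\ell$, and any $\lfloor m/20\rfloor$ consecutive delays include one larger than $w\log2$.
\end{itemize}
Let $x_n$ be the truncated potential of the parent at the start of period $n$, and put $y_n=x_n+T/2+D-K$. For $|s|\le\ell$, the sum of $x_n$ and the inputs of the period up to $nT+s$ is
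\begin{equation}\label{level}
K+y_n-Z_n(s)+O(\ell).
\end{equation}
If the parent spikes at $nT+s$ with $0\le s\le2\ell$, it receives $T/2+Z_n(s)+O(\ell)<K$ further inputs in the period. In that case
\begin{equation}\label{next}
y_{n+1}=Z_n(s)+q+O(\ell).
\end{equation}

\textit{Step 2: a captured neuron stays punctual.} Suppose $3q/4\le y_n\le mq$. By (\ref{volley}) and (\ref{level}), the parent first reaches $K$ at a time $nT+s$ with $\theta-h<s\le\theta$, and $Dp\,e^{-s/w}=y_n+O(\ell)$. If its delay is $d_n$, then (\ref{volley}) and (\ref{next}) give
\[
y_{n+1}=e^{-d_n/w}y_n+q+O(\ell).
\]
In particular $3q/4\le y_{n+1}\le e^{-d_n/w}y_n+2q$. Say that the parent is \textit{captured} when $y_n\in[3q/4,3q]$. By induction, all later values are then at least $3q/4$ and at most
\[
3q+2q\sum_{r\ge0}2^{-\lfloor r/\lfloor m/20\rfloor\rfloor}\le3q+mq/5\le mq .
\]
From then on, the parent is at $K$ during exactly one interval of each period. That interval starts in $nT+[\theta-h,\theta]$ and has length at most $\ell$.

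\textit{Step 3: capture occurs.} Call period $n$ an \textit{attempt} if the parent is at $K$ at some time in $nT+[-h,\theta]$. In a period that is not an attempt, (\ref{volley}) shows that at most $q/2+O(\ell)$ inputs arrive while the parent is at $K$. The total number of inputs is $K+q+O(\ell)$. So $y_n$ advances modulo $K$ by an amount in $[q/3,2q]$. Within $3K/q+1$ such periods it enters $[3q/4,3q]$ modulo $K$. Since $0\le x_n\le K$, it then lies in that interval itself, and Step 2 produces an attempt. Thus the first $K^2$ periods contain at least $K$ attempts.

In each attempt, consider the first time in $nT+[-h,\theta]$ at which the parent is at $K$. Given the past, its clock then stays silent until $nT+\theta$ with probability at least $e^{-(\theta+h)/w}\ge1/(8m^4)$. The probability that $K$ attempts occur and that this fails in all of the first $K$ is at most $(1-1/(8m^4))^K$, which is negligible. When it succeeds, the parent spikes after $nT+\theta$, and (\ref{next}) gives $y_{n+1}\in[3q/4,3q]$.

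W.o.p., Step 2 therefore applies in each of the last three periods. The parent is then punctual at $nT+\theta$, where $n$ is the middle one. By periodicity it is punctual at $\theta$ w.o.p.
\end{proof}

For each depth, shift time so that the children of the root are punctual at $0$ with probability at least $1-K^{-2}$. Let the depth tend to infinity along a subsequence on which the law of $X_0$ converges. Denote by $\nu_t$ the law at time $t$ of the infinite system started from this limit. Over a bounded time, the probability that the leaves influence a fixed neuron tends to zero. So $\nu_t$ is the limit of the forced laws at time $t$, and it is $T$-periodic.

Let $j$ and $j'$ be two children of the root. Under each $\nu_t$, the events $\{x(j)=K\}$ and $\{x(j')=K\}$ are independent and have the same probability $p(t)$, which is continuous in $t$. By (\ref{plower}) and Lemma \ref{Lpunctual},
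\[
p(0)\ge1/(8m)>K^{-2}\ge p(T/2).
\]
Hence $\nu_t$ is not constant. The average $\bar\nu=T^{-1}\int_0^T\nu_t\,dt$ is stationary, and under it the two events have covariance
\[
\frac1T\int_0^Tp(t)^2dt-\Big(\frac1T\int_0^Tp(t)\,dt\Big)^2>0 .
\]
On the other hand, take a limit point of the stationary laws of the finite trees without forcing. It is stationary for the infinite system, and the two events are independent under it. It therefore differs from $\bar\nu$, which completes the proof of Theorem \ref{T3}.

\begin{thebibliography}{99}

\bibitem{A} M. Abeles. \textit{Corticonics: Neural Circuits of the Cerebral Cortex}. Cambridge University Press, 1991.

\bibitem{BT} F. Baccelli and T. Taillefumier. Replica-mean-field limits for intensity-based neural networks. \textit{SIAM J. Appl. Dyn. Syst.} 18 (2019). arXiv:1902.03504.

\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \textit{Ann. Probab.} 24 (1996), 1563--1588.

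\bibitem{BD} R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. \textit{Proc. 38th FOCS} (1997), 223--231.

\bibitem{DP} R. E. L. DeVille and C. S. Peskin. Synchrony and asynchrony in a fully stochastic neural network. \textit{Bull. Math. Biol.} 70 (2008), 1608--1633.

\bibitem{Dh} D. Dhar. Self-organized critical state of sandpile automaton models. \textit{Phys. Rev. Lett.} 64 (1990), 1613--1616.

\bibitem{DGA} M. Diesmann, M.-O. Gewaltig and A. Aertsen. Stable propagation of synchronous spiking in cortical neural networks. \textit{Nature} 402 (1999), 529--533.

\bibitem{Do} R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. \textit{Theory Probab. Appl.} 15 (1970), 458--486.

\bibitem{FGGL} P. A. Ferrari, A. Galves, I. Grigorescu and E. L\"ocherbach. Phase transition for infinite systems of spiking neurons. \textit{J. Stat. Phys.} 172 (2018). arXiv:1802.07829.

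\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. \textit{J. Stat. Phys.} 151 (2013), 896--921.

\bibitem{Gl} P. Glasserman. \textit{Gradient Estimation via Perturbation Analysis}. Kluwer, 1991.

\bibitem{GM} B. P. I. Gon\c{c}alves and L. Mauffret. Perfect simulation for interacting Hawkes processes with reset-induced variable length memory. arXiv:2605.13519 (2026).

\bibitem{HL} P. Hodara and E. L\"ocherbach. Hawkes processes with variable length memory and an infinite number of components. \textit{Adv. Appl. Probab.} 49 (2017), 84--107.

\bibitem{N} A. M. B. Nascimento. Multiple phase transitions for an infinite system of spiking neurons. arXiv:2102.03416 (2021).

\bibitem{NK} K. A. Newhall, G. Kova\v{c}i\v{c}, P. R. Kramer, D. Zhou, A. V. Rangan and D. Cai. Dynamics of current-based, Poisson driven, integrate-and-fire neuronal networks. \textit{Commun. Math. Sci.} 8 (2010), 541--600.

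\bibitem{RR} G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \textit{Ann. Appl. Probab.} 29 (2019), 3201--3229.

\bibitem{Y} K. Yaginuma. A stochastic system with infinite interacting components to model the time evolution of the membrane potentials of a population of neurons. arXiv preprint, May 2015.

\end{thebibliography}

\end{document}
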